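# Learning Higher-Order Structure of Dense Markov Random Fields via Locality of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

When the pairwise couplings of a binary Markov random field on $m$ variables are dense, deciding whether one strong edge is present can take $\Omega(\sqrt m)$ samples. We show that all interactions of order three and higher can nevertheless be recovered from $O(\log m)$ samples, provided the spectral width of the model is below one. First, we prove a locality theorem: under changes of the external field, every local marginal is a Lipschitz function of the mean vector in $\ell_q$, for some $q>2$ that does not depend on $m$. Second, we use it to analyze a convex program which needs no normalization constant and no incoherence condition. The same program recovers the edges across every partition with a small boundary, without being told the partition. Third, we prove that the threshold is sharp: at any width above one, polynomially many samples are necessary.

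## 1 Introduction

The structure of a Markov random field (MRF) records which sets of variables interact. For $m$ binary variables it can be recovered from $O(\log m)$ samples when the $\ell_1$ norm of the interactions at each node is bounded (Bresler, 2015; Vuffray et al., 2016, 2020; Klivans and Meka, 2017). In dense models such as spin glasses this norm has order $\sqrt m$. The known guarantees for such models estimate every coupling and use polynomially many samples (Anari et al., 2024; Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024).

Liu, Suzuki and Sugiyama (2015) asked whether a part of the structure can be learned without modelling the rest, however dense the rest may be. They studied the *bridges* between two groups of variables. Their method assumes that marginalization creates no interactions of higher order. They noted that this holds for Gaussians and can fail otherwise.

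This is the central difficulty. With few samples the weak couplings of a dense model cannot be fitted, so they act as hidden variables, and hidden variables can imitate interactions that are absent. Which interactions can a dense pairwise background imitate?

The answer depends on a spectral width $\omega$ (Definition 1). For $\omega<1$ the background can imitate an edge, but no interaction of higher order. For any $\omega>1$ it can imitate an arbitrary small model with hidden spins. For interactions of bounded order and constant strength we obtain the following sample sizes, where $\gamma,\eta>0$ are arbitrarily small constants.

| Target | $\omega\le1-\gamma$ | $\omega\le1+\eta$ |
|---|---|---|
| All interactions of order $\ge3$ | $\Theta(\log m)$ | at least $m^{\Omega(1)}$ |
| Edges across a partition with $s$ boundary nodes | at most $\mathrm{poly}(s)\log m$ | at least $\min\{e^{\Omega(s)},m^{\Omega(1)}\}$ |
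| One arbitrary edge | $\Omega(\sqrt m)$ | $\Omega(\sqrt m)$ |

Below the threshold, higher-order interactions are therefore exponentially cheaper to find than edges. The pairwise couplings may be chosen adversarially, and the number of higher-order interactions may be proportional to $m$.

Section 2 fixes the model. Section 3 proves the locality theorem and derives a sparse surrogate for a dense neighborhood. Section 4 gives the algorithm, and Section 5 states the upper and lower bounds. Earlier work is discussed in Section 6. The remaining proofs are in Section 8.

## 2 Background

### 2.1 Definitions

**Notations.** For $x\in\{\pm1\}^m$ and $e\subseteq[m]$, let $x^e=\prod_{a\in e}x_a$, and let $x_A$ be the subvector on $A$. For a function $\varphi$ of $x$, put
$$\partial_a\varphi=\tfrac12\big(\varphi|_{x_a=1}-\varphi|_{x_a=-1}\big),\qquad[\varphi]=\sum_a\|\partial_a\varphi\|_\infty .$$
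For a polynomial $g=\sum_eg_ex^e$, the vector of its coefficients of degree $k$ is $g^{(k)}$.

Fix $r\ge3$. We study the models
$$P(x)\propto\exp\Big(h\cdot x+\tfrac12x^\top Jx+H(x)\Big),\qquad H(x)=\sum_{3\le|e|\le r}\theta_ex^e, \tag{1}$$
with $J$ symmetric. The diagonal of $J$ does not affect $P$. We write $\mu$ and $\Sigma$ for the mean and covariance of $x$. The local field at $a$ is $f_a=h_a+\sum_{b\ne a}J_{ab}x_b+\partial_aH$, so that $\mathbb E[x_a\mid x_{\setminus a}]=\tanh f_a$.

**Definition 1 (Spectral Width).** Let $\beta=\max_a\sum_{e\ni a}(|e|-1)|\theta_e|$. The spectral width of $P$ is
$$\omega(P)=\min_{D\text{ diagonal}}\big\{\lambda_{\max}(J+D)-\lambda_{\min}(J+D)\big\}+\beta .$$
We call $P$ *$\delta$-balanced* if each $x_a$ takes each value with probability at least $\delta$. The class $\mathcal P(\gamma,\delta)$ consists of the $\delta$-balanced models with $\omega\le1-\gamma$.

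For $H=0$, the condition $\omega<1$ is that of Bauerschmidt and Bodineau (2019) and Eldan, Koehler and Zeitouni (2022). It allows rows of $J$ with $\ell_1$ norm of order $\sqrt m$.

**Definition 2 (Boundary).** The boundary of a partition $\{T_1,T_2\}$ of $[m]$ is the set of nodes that belong to some nonzero interaction, of any order, meeting both $T_1$ and $T_2$.

Unless stated otherwise, constants depend only on $\gamma,\delta,r$. The constants $c,C>0$ may change from line to line.

### 2.2 An Auxiliary Continuous Field

Let $\nu_y(x)=\exp(y\cdot x+H(x)-\Phi(y))$ for $y\in\mathbb R^m$, where $\Phi$ is the log-normalizer. Subscripts on $\Phi$ denote derivatives. Put $t_a=\tanh(y_a+\partial_aH)$.

**Lemma 1.** *If $\beta\le1-\gamma$, there is a constant $B$ such that for all $y,\varphi,v$:*

(a) $\sum_b|\mathrm{Cov}_{\nu_y}(\varphi,x_b)|\le[\varphi]/(1-\beta)$. *In particular, $\nabla^2\Phi$ has absolute row sums at most $1/(1-\beta)$.*

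(b) $\max_a\sum_{b,c}|\Phi_{abc}(y)|\le B$.

(c) $\sum_av_a^2\,\mathbb E_{\nu_y}(1-t_a^2)\le\sqrt2\,\|v\|_2\,\mathrm{Var}_{\nu_y}(v\cdot x)^{1/2}$.

Suppose $\omega(P)\le1-\gamma$ and set $\kappa=\gamma/2$. Choose the diagonal of $J$ so that $J\succeq\kappa I$ and $\|J\|+\beta\le1-\kappa$. Given $x\sim P$, draw $y\sim N(h+Jx,J)$. This is the Hubbard–Stratonovich transformation. Expanding the square shows that $x\mid y\sim\nu_y$ and that $y$ has density $\pi\propto e^{-U}$, where
$$U(y)=\tfrac12(y-h)^\top J^{-1}(y-h)-\Phi(y),\qquad\nabla^2U\succeq\Big(\frac1{\|J\|}-\frac1{1-\beta}\Big)I\succeq\kappa I. \tag{2}$$
Hence $\pi$ satisfies the Poincaré inequality $\mathrm{Var}_\pi F\le\kappa^{-1}\mathbb E_\pi\|\nabla F\|_2^2$. Its mean and covariance are $z=h+J\mu$ and $\Gamma=J+J\Sigma J$.

**Lemma 2.** *Let $P\in\mathcal P(\gamma,\delta)$.*

(a) *$\Sigma\preceq CI$ and $\mathbb Ee^{v\cdot(x-\mu)}\le e^{C\|v\|_2^2}$. This part does not need balance.*

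(b) *$\|z\|_\infty\le C$, and $\mathbb Ee^{k|f_a|}\le C_k$ for every $a$ and $k$.*

(c) *$\Sigma\succeq cI$. This part uses balance only through $\|z\|_\infty\le C$.*

(d) *Every polynomial $p$ of degree at most $r$ satisfies $\|p^{(k)}\|_\infty\le C\big(\|p\|_{L^2(P)}+\sum_{l>k}\|p^{(l)}\|_1\big)$.*

Both lemmas are proved in Section 8.

## 3 Locality of Marginals

### 3.1 The Locality Theorem

**Theorem 1.** *There are constants $q\in(2,4]$ and $C$ with the following properties. Let $P,P'\in\mathcal P(\gamma,\delta)$ have the same $J$ and $H$, and means $\mu,\mu'$. Then*

(a) $\|\Sigma^{-1}+J\|_{\ell_q\to\ell_q}\le C$;

(b) $|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le C\,[\varphi]\,\|\mu-\mu'\|_q$ *for every $\varphi$.*

The content is the strict inequality $q>2$. A change of the means that has constant $\ell_2$ norm, but is spread over many coordinates, is small in $\ell_q$. By (b), no function of a few variables can notice it. By (a) and duality, the rows of $\Sigma^{-1}+J$ are bounded in $\ell_p$ for some $p<2$. They are thus approximately sparse, although the rows of $J$ need not be.

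The proof rests on a representation of linear response by a vector field that is controlled in $\ell_q$.

**Lemma 3.** *Let $\omega(P)\le1-\gamma$. There is a constant $q_0\in(2,4]$ such that for every $v\in\mathbb R^m$ some vector field $\xi_v$ satisfies*
$$\mathrm{Cov}_\pi(F,v^\top\Gamma^{-1}y)=\mathbb E_\pi[\nabla F\cdot\xi_v],\qquad\big(\mathbb E_\pi\|\xi_v\|_q^q\big)^{1/q}\le C\|v\|_q,$$
*for all smooth $F$ with bounded gradient and all $q\in[2,q_0]$.*

*Proof.* Expectations are under $\pi$. Let $\mathsf L=\Delta-\nabla U\cdot\nabla$ and $\mathcal E(u,u')=\mathbb E[\nabla u\cdot\nabla u']=-\mathbb E[u\,\mathsf Lu']$. Bochner's identity and (2) give $\mathbb E(\mathsf Lu)^2\ge\kappa\,\mathcal E(u,u)$.

*Construction.* Let $\mathcal S$ be the smooth functions whose derivatives of each order $\ge1$ are bounded. The derivatives of $U$ of each order $\ge2$ are bounded. The derivatives of the Langevin flow in its starting point solve linear equations with damping $\nabla^2U\succeq\kappa I$. By induction on their order, they are bounded uniformly in time. Thus
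$$\mathcal R=(I-\tau\mathsf L)^{-1}=\int_0^\infty e^{-t}e^{t\tau\mathsf L}\,dt$$
maps $\mathcal S$ into itself. Since $\pi$ has Gaussian tails, this justifies the integrations by parts below. Take $\tau=\sqrt\kappa/(6B)$ and define
$$u_0=v\cdot\nabla\Phi,\qquad u_{k+1}-\tau\mathsf Lu_{k+1}=u_k+c_k\cdot y,\qquad\mathbb E\nabla u_{k+1}=0. \tag{3}$$
The last condition determines $c_k\in\mathbb R^m$, because $c\mapsto\mathbb E\nabla\mathcal R(c\cdot y)$ is injective. Indeed, if $u=\mathcal R(c\cdot y)$ has $\mathbb E\nabla u=0$, then
$$0=\mathcal E(u,c\cdot y)=\mathcal E(u,u)+\tau\,\mathbb E(\mathsf Lu)^2,$$
so $u$ is constant and $c=0$. Each $u_k$ is linear in $v$. For a vector field $\xi$, write $\|\xi\|_{L^q}=(\mathbb E\|\xi\|_q^q)^{1/q}$.

*Decay in $L^2$.* Take the $\mathcal E$-product of (3) with $u_{k+1}$. The linear term drops out, so $(1+\tau\kappa)\,\mathcal E(u_{k+1},u_{k+1})\le\mathcal E(u_k,u_{k+1})$. With Lemma 1(a),
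$$\|\nabla u_k\|_{L^2}\le C(1+\tau\kappa)^{-k}\|v\|_2. \tag{4}$$

*Growth in $L^4$.* We have no $\ell_4$ control of $c_k$ or of the dense matrix $\nabla^2U$. We therefore pass to the Hessians $M_k=\nabla^2u_k$, which do not see $c_k$, and measure them in the rotation invariant norm $|||M|||=(\mathbb E\,\mathrm{tr}M^4)^{1/4}$. Two inequalities connect this norm with $\ell_4$.

First, let $\Psi(w)_{ab}=\sum_c\Phi_{abc}w_c$. Then
$$\mathrm{tr}\,\Psi(w)^4\le B^4\|w\|_4^4. \tag{5}$$
To see this, let $D$ be the diagonal matrix of absolute row sums of $\Psi(w)$, so that $-D\preceq\Psi(w)\preceq D$. Jensen's inequality in an eigenbasis of $\Psi(w)$ gives $\mathrm{tr}\,\Psi(w)^4\le\mathrm{tr}D^4$. Moreover $D_{aa}\le\sum_c(\sum_b|\Phi_{abc}|)|w_c|$. The matrix in parentheses is symmetric with row sums at most $B$, so its $\ell_4$ operator norm is at most $B$.

Second, for $k\ge1$,
$$\|\nabla u_k\|_{L^4}\le3\kappa^{-1/2}|||M_k|||. \tag{6}$$
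For a function $F$ of mean zero, put $X=(\mathbb EF^4)^{1/2}$ and $Y=\kappa^{-1}(\mathbb E\|\nabla F\|_2^4)^{1/2}$. The Poincaré inequality for $F$ and for $F^2$ gives $X^2\le Y^2+4XY$, hence $X\le5Y$. Apply this to each coordinate of $\nabla u_k$, which has mean zero by (3). Summing and using $\sum_b((M_k^2)_{bb})^2\le\mathrm{tr}M_k^4$ gives (6).

Now differentiate (3) twice. With $M=M_{k+1}$,
$$M-\tau\mathsf LM+\tau(\nabla^2U\,M+M\,\nabla^2U)=M_k+\tau\Psi(\nabla u_{k+1}).$$
Multiply by $M^3$ and take the expected trace. The third term on the left contributes $2\tau\,\mathbb E\,\mathrm{tr}(\nabla^2U\,M^4)\ge0$. Writing $M'_c=\partial M/\partial y_c$, the second contributes
$$\tau\sum_c\mathbb E\big[2\|MM'_c\|_F^2+\mathrm{tr}(MM'_cMM'_c)\big]\ge0 .$$
Hölder's inequality, (5), (6) and the choice of $\tau$ now give $|||M|||\le|||M_k|||+\frac12|||M|||$. Since $M_0=\Psi(v)$, we obtain for $k\ge1$
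$$\|\nabla u_k\|_{L^4}\le C\,2^k\|v\|_4. \tag{7}$$

*Interpolation.* Apply the Riesz–Thorin theorem to $v\mapsto\nabla u_k$. For $1/q=(1-\vartheta)/2+\vartheta/4$, (4) and (7) yield
$$\|\nabla u_k\|_{L^q}\le C\big(2^\vartheta(1+\tau\kappa)^{\vartheta-1}\big)^k\|v\|_q.$$
Choose $q_0>2$ so that the ratio in parentheses is below one. Then $\xi_v=v+\tau\sum_{k\ge1}\nabla u_k$ satisfies the required bound.

*The identity.* Let $b=\Gamma^{-1}\mathrm{Cov}(y,F)$. The residual $F^\perp=F-b\cdot y$ is uncorrelated with every linear function. Integration by parts gives
$$\mathbb E[v\cdot\nabla F]-b\cdot v=\mathrm{Cov}(F^\perp,v\cdot\nabla U)=-\mathrm{Cov}(F^\perp,u_0).$$
By (3),
$$\mathrm{Cov}(F^\perp,u_k-u_{k+1})=\tau\,\mathcal E(F^\perp,u_{k+1})=\tau\,\mathcal E(F,u_{k+1}).$$
Sum over $k$, noting that $\mathrm{Var}\,u_k\to0$ by (4). The result is $b\cdot v=\mathbb E[\nabla F\cdot\xi_v]$. ∎

*Proof of Theorem 1.* As $h$ varies, $\pi$ runs through an exponential family with statistic $y$ and covariance $\Gamma\succeq\kappa I$. It is therefore smoothly parameterized by its mean $z\in\mathbb R^m$. The derivative of $\mathbb E_\pi F$ with respect to $z$, in direction $v$, is $\mathrm{Cov}(F,v^\top\Gamma^{-1}y)$.

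Let $K=\partial\mu/\partial z$. Since $d\mu=\Sigma\,dh$ and $dz=dh+J\,d\mu$, we have $K=(\Sigma^{-1}+J)^{-1}$. Since $\mu=\mathbb E_\pi\nabla\Phi$, Lemma 3 also gives $Kv=\mathbb E_\pi[\nabla^2\Phi\,\xi_v]$. By Lemma 1(a), the $\ell_{q_0}$ operator norm of $K$ is at most $C$.

Join $z$ to $z'$ by a straight segment. Along it $\|z\|_\infty\le C$, so Lemma 2 gives $cI\preceq K\preceq C'I$ for a constant $C'$. The average $\bar K$ of $K$ over the segment obeys the same bounds, and $\mu'-\mu=\bar K(z'-z)$.

The matrix $I-\bar K/C'$ has norm at most $1-c$ on $\ell_2$ and at most $C$ on $\ell_{q_0}$. By Riesz–Thorin, its norm on $\ell_q$ is at most $1-c/2$ for some constant $q\in(2,q_0]$. The Neumann series then bounds $\bar K^{-1}$ on $\ell_q$. The case $P'=P$ proves (a). In general we get $\|z'-z\|_q\le C\|\mu'-\mu\|_q$.

For (b), let $F(y)=\mathbb E_{\nu_y}\varphi$. Then $\mathbb E_\pi F=\mathbb E_P\varphi$, and $\|\nabla F\|_1\le C[\varphi]$ by Lemma 1(a). By Lemma 3, the derivative of $\mathbb E_\pi F$ along the segment is at most $C[\varphi]\,\mathbb E\|\xi_{z'-z}\|_\infty\le C[\varphi]\|z'-z\|_q$ in absolute value. ∎

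### 3.2 A Sparse Surrogate for a Dense Neighborhood

Fix a node $i$ and write $f=f_i$. Let $Q$ be the model on the other nodes obtained by deleting from (1) all terms that contain $i$. Then $P(x)=Q(x_{\setminus i})e^{x_if}/(2Z)$ with $Z=\mathbb E_Q\cosh f$. For a polynomial $g$ in $x_{\setminus i}$, the interaction screening loss of Vuffray et al. (2016) is
$$\mathcal L(g)=\mathbb E_Pe^{-x_ig}=Z^{-1}\,\mathbb E_Q\cosh(f-g). \tag{8}$$

For $\lambda\in(0,1)$, let $\bar g$ minimize $\mathcal L(g)+\lambda\|g^{(1)}\|_1$ among the polynomials that agree with $f$ in all degrees $\ge2$. The residual $W=f-\bar g=w_0+w\cdot x$ is affine. It need not be small, because it contains the dense part of the neighborhood. The next theorem shows that it barely affects the gradient of $\mathcal L$ in any local direction.

**Theorem 2.** *Let $P\in\mathcal P(\gamma,\delta)$. There is a constant $\rho\in(0,\frac12]$ such that:*

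(a) *$Q\in\mathcal P(\gamma,c)$, $1\le Z\le C$, $\|\bar g^{(1)}\|_1\le C/\lambda$, $\|\bar g^{(1)}\|_2\le C$ and $|\mathbb E_P\bar g|\le C$.*

(b) *$|\mathbb E_Q[\varphi\sinh W]|\le C[\varphi]\lambda^\rho$ for every $\varphi$.*

(c) *If a partition with at most $s$ boundary nodes separates $i$ from $j$, then $|\bar g_j-J_{ij}|\le C(s\lambda^\rho)^{1/4}$.*

*Proof.* Any two positive distributions satisfy $P_1(A)^2\le P_2(A)\,\mathbb E_{P_1}[P_1/P_2]$ for every event $A$. So $P_2$ is $c$-balanced whenever $P_1$ is $c'$-balanced and this expectation is bounded.

(a) Deleting a node does not increase $\omega$. Lemma 2(b) gives $1/Z=\mathbb E_P[1/\cosh f]\ge c$ and $\mathbb E_P[P_{\setminus i}/Q]=\mathbb E_P[\cosh f]/Z\le C$. Hence $Q\in\mathcal P(\gamma,c)$.

Compare $\bar g$ with the candidate whose residual is $\sum_{b\ne i}J_{ib}(x_b-\mathbb E_Qx_b)$. This candidate has no linear terms, and its loss is at most $C$ by Lemma 2(a). Therefore $\lambda\|\bar g^{(1)}\|_1\le C$ and $\mathbb E_Q\cosh W\le C$. The latter gives $\mathbb E_QW^2\le C$. By Lemma 2(c,a),
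$$\|w\|_2\le C,\qquad\mathbb E_Qe^{k|W|}\le C_k.$$
Finally, $\|\bar g^{(1)}\|_2\le1+\|w\|_2$, and $|\mathbb E_P\bar g|\le\mathbb E_P|f|+\mathbb E_P|W|\le C$ by Cauchy–Schwarz.

(b) The optimality conditions for $\bar g$ are
$$\mathbb E_Q\sinh W=0,\qquad Z^{-1}\mathbb E_Q[x\sinh W]=\lambda\sigma, \tag{9}$$
where $\sigma$ is a subgradient of the $\ell_1$ norm at $\bar g^{(1)}$. Thus $\mathbb E_Qe^W=\mathbb E_Qe^{-W}=:Z_W\in[1,C]$.

The distributions $Q_\pm=Qe^{\pm W}/Z_W$ differ from $Q$ only in the external field. They lie in $\mathcal P(\gamma,c)$ because $\mathbb E_Q[Q/Q_\pm]=Z_W^2$. Writing $\mathbb E_\pm$ for their expectations,
$$\mathbb E_Q[\varphi\sinh W]=\tfrac12Z_W(\mathbb E_+\varphi-\mathbb E_-\varphi).$$
By (9), their means satisfy $\mu_+-\mu_-=\lambda'\sigma$ with $0<\lambda'\le C\lambda$. Lemma 2(a) gives $\|\mu_+-\mu_-\|_2\le C\|w\|_2\le C$. Let $q$ be the exponent of Theorem 1 for $\mathcal P(\gamma,c)$, and put $\rho=1-2/q$. The $\ell_\infty$ and $\ell_2$ bounds give $\|\mu_+-\mu_-\|_q\le C\lambda^\rho$. Hence
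$$|\mathbb E_+\varphi-\mathbb E_-\varphi|\le C[\varphi]\lambda^\rho. \tag{10}$$

(c) Let $i\in T_1$ and $j\in T_2$. Since $|w_j|\le C$, we may assume $s\lambda^\rho\le1$. Let $S$ be the set of boundary nodes in $T_1\setminus i$. Under $Q$, the conditional law of $x_{T_2}$ given $x_{T_1\setminus i}$ depends only on $x_S$. Under $Q_\pm$ it is tilted by $e^{\pm V}$, where $V=\sum_{b\in T_2}w_b(x_b-\mathbb E_Qx_b)$. The log-ratio of the two tilted laws is $2V-\psi$, where
$$\psi(x_S)=\log\mathbb E_Q[e^V\mid x_S]-\log\mathbb E_Q[e^{-V}\mid x_S].$$
The two conditional Kullback–Leibler divergences $D_\pm=\pm\mathbb E_\pm(2V-\psi)\ge0$ satisfy
$$D_++D_-=2\lambda'\sum_{b\in T_2}w_b\sigma_b-(\mathbb E_+\psi-\mathbb E_-\psi).$$

Since $w_b\sigma_b=J_{ib}\sigma_b-|\bar g_b|\le|J_{ib}|$, the first term is at most $Cs\lambda$. For the second, $|\psi|\le2\log\mathbb E_Q[e^{|V|}\mid x_S]$. So $\mathbb E_Qe^{|\psi|/2}\le C$, and $\mathbb E_\pm\psi^2\le C$ by Cauchy–Schwarz. By (10), the laws of $x_S$ under $Q_\pm$ are within $Cs\lambda^\rho$ in total variation. Another application of Cauchy–Schwarz gives $|\mathbb E_+\psi-\mathbb E_-\psi|\le C(s\lambda^\rho)^{1/2}$. Therefore $D_+\le C(s\lambda^\rho)^{1/2}$.

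Let $f_j^+$ be the local field of $Q_+$ at $j$. The chain rule, Pinsker's inequality and Lemma 2(b) give
$$D_+\ge\tfrac12\,\mathbb E_+\big(\tanh f_j^+-\tanh(f_j^+-2w_j)\big)^2\ge c\,w_j^2.$$
Since $w_j=J_{ij}-\bar g_j$, this proves (c). ∎

## 4 Algorithm

Up to an additive constant, $2f_i$ is the difference between the logarithms of the partitioned ratio $P(x)/(P(x_i)P(x_{\setminus i}))$ at $x_i=1$ and at $x_i=-1$. We fit this one-versus-rest quantity at each node.

The inputs are independent samples $x^{[1]},\dots,x^{[n]}$ with mean $\hat\mu$, an accuracy $\varepsilon\in(0,1)$, a degree bound $d\ge1$ and a boundary size $s\ge1$. For sufficiently large constants $R$ and $C_0$, chosen in this order, set
$$N=C_0sd/\varepsilon,\qquad\lambda_1=\lambda=N^{-(2r+1)/\rho},\qquad\lambda_k=N^k\lambda^\rho\quad(2\le k\le r-1).$$

Let $\ell(t)=e^{-t}$ for $t\ge\log\lambda$, continued by its tangent line for smaller $t$. This function is convex and $\lambda^{-1}$-Lipschitz. For each node $i$, compute
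$$\hat g^{\,i}=\arg\min_g\ \frac1n\sum_{l=1}^n\ell\big(x_i^{[l]}g(x^{[l]})\big)+\sum_{k=1}^{r-1}\lambda_k\|g^{(k)}\|_1 \tag{11}$$
over the polynomials in $x_{\setminus i}$ of degree at most $r-1$ that satisfy
$$\|g^{(1)}\|_1\le R/\lambda,\quad\|g^{(1)}\|_2\le R,\quad|g_\emptyset+g^{(1)}\cdot\hat\mu|\le R,\quad\sum_{k\ge2}\|g^{(k)}\|_1\le1. \tag{12}$$
Return $\hat J_{ij}=\hat g^{\,i}_j$, and $\hat\theta_e=\hat g^{\,i}_{e\setminus i}$ for any $i\in e$.

The program is convex. It suffices to solve it to additive accuracy $\lambda$, which takes time polynomial in $n$, $m^r$ and $N$.

## 5 Support Consistency

### 5.1 Assumptions

**Assumption 1 (Spectral Width).** $\omega(P)\le1-\gamma$.

**Assumption 2 (Balance).** $P$ is $\delta$-balanced.

**Assumption 3 (Higher-Order Degree).** Each node belongs to at most $d$ sets $e$ with $\theta_e\ne0$.

Some form of Assumption 2 is needed, since $x_1x_2x_3$ resembles an edge when $x_3$ is nearly constant. If all nonzero $|\theta_e|$ are at least $\alpha$, Assumption 3 follows from Assumption 1 with $d\le1/\alpha$.

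### 5.2 Sufficient Conditions

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\zeta\in(0,1)$, and*
$$n\ge(Csd/\varepsilon)^C\log(m/\zeta).$$
*Then, with probability at least $1-\zeta$, the estimator (11) has both of the following properties.*

- **Higher-order recovery:** *$|\hat\theta_e-\theta_e|\le\varepsilon$ for all $e$ with $3\le|e|\le r$.*
- **Bridge recovery:** *$|\hat J_{ij}-J_{ij}|\le\varepsilon$ for every pair $i,j$ separated by some partition with at most $s$ boundary nodes.*

**Remarks.** For the first property one may take $s=1$. If the nonzero $|\theta_e|$ are at least $\alpha$, take $\varepsilon=\alpha/3$ and threshold at $\alpha/2$. The higher-order interactions are then recovered exactly from $(C/\alpha)^C\log m$ samples. The factor $\log m$ is necessary even when $J=0$, by Fano's inequality over the location of a single triple. In the same way, the two properties together recover the edges across any partition with a small boundary, when the crossing interactions have strength at least $\alpha$.

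### 5.3 Necessary Conditions

**Theorem 4.** *There are absolute constants $\alpha,\delta,c>0$ such that the following holds for every $\eta\in(0,1)$ and all sufficiently large $m$. Consider tests whose error probability is at most $1/3$ on every $\delta$-balanced model of the stated kind.*

(a) *For models with $\omega\le1+\eta$ and at most one higher-order term, testing $\theta_{\{1,2,3\}}=0$ against $|\theta_{\{1,2,3\}}|\ge\alpha$ requires $n\ge c\eta m^c$.*

(b) *For pairwise models with $\omega\le1+\eta$ and a known bisection with at most $s\ge2$ boundary nodes, testing $J_{ij}=0$ against $J_{ij}\ge\alpha$ for a given crossing pair requires $n\ge c\min\{e^{cs},\eta m^c\}$.*

(c) *For pairwise models with $\omega\le1/2$, testing $J_{12}=0$ against $J_{12}\ge\alpha$ requires $n\ge c\sqrt m$.*

**Remarks.** Parts (a) and (b) show that the constant $1$ in Assumption 1 is sharp for both conclusions of Theorem 3. Part (c) shows that the second conclusion cannot be extended to all pairs. In the hard instances each local field is bounded by an absolute constant with probability at least $0.9$. The difficulty therefore does not come from variables that are nearly determined by the others.

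## 6 Related Works

Liu, Suzuki and Sugiyama (2015) recover $k$ pairwise factors of a partitioned ratio from order $k^2\log m$ samples. They assume incoherence and a correct pairwise model of the ratio. Their constants depend on its supremum, which can be exponential in $k$. Andrade, Peyré and Poon (2024) allow arbitrary marginals, under an irrepresentability condition and at a cost exponential in the $\ell_1$ norm of the crossing interactions. Ma, Lu and Liu (2017) treat two dense Gaussian groups. All these methods are given the partition. The first conclusion of Theorem 3 concerns models that need not have any sparse cut.

Klivans and Meka (2017) and Vuffray et al. (2020) learn higher-order MRFs at a cost exponential in the $\ell_1$ norm of a whole neighborhood. Anari et al. (2024), Gaitonde and Mossel (2024), Chandrasekaran and Klivans (2024) and Daskalakis, Kandiros and Yao (2025) handle dense models, some well beyond Assumption 1. They estimate the entire model, with sample sizes polynomial in $m$ on dense graphs. Our estimator is a variant of interaction screening. What is new is its analysis when the fitted conditional distribution stays far from the true one.

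In linear regression, a dense nuisance is known to be harmless if the target feature has a sparse regression on the other features (Zhu and Bradic, 2018). Theorem 1 proves a property of this kind instead of assuming it. Cocco and Monasson (2012) argued on physical grounds that inverse susceptibilities of Ising models are more local than susceptibilities.

Several tools are borrowed. The convexity (2) is from Bauerschmidt and Bodineau (2019), and Lemma 1 is a Dobrushin-type estimate in the spirit of Gross (1981). Gaining an exponent slightly above $2$ by interpolation goes back to Meyers (1963). The field $\xi_v$ resembles the correctors in the homogenization of gradient fields (Naddaf and Spencer, 1997).

The value $\omega=1$ is a known computational threshold for sampling (Eldan, Koehler and Zeitouni, 2022; Galanis, Kalavasis and Kandiros, 2024). Risteski and Vuong (2026) prove a computational transition for learning to sample. Our threshold is information-theoretic. Galanis et al. also use nearly critical cliques as effective spins, and we additionally make them statistically invisible. The birthday argument in Theorem 4(b) is akin to that of McAllester and Stratos (2020).

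## 7 Conclusion

Below spectral width one, the higher-order interactions and the sparse cuts of a binary MRF can be learned with a number of samples logarithmic in its size, however dense its pairwise part is. Above width one this is impossible. The exponent $C$ in Theorem 3 depends on $\gamma,\delta,r$ and has not been optimized. The best dependence on $\varepsilon$ and $s$ is not determined here.

## 8 Proofs of Theorems and Lemmas

### 8.1 Proof of Theorem 3

Fix $i$ and write $\hat g=\hat g^{\,i}$. We replace the empirical loss by $\mathcal L$, compare $\hat g$ with the surrogate $\bar g$, and read off the coefficients. No constant $C$ below depends on $C_0$.

*Uniform approximation.* Let $\mathcal G$ be the deterministic set obtained from (12) by replacing the third constraint with $|g_\emptyset+g^{(1)}\cdot\mu|\le R+1$. On $\mathcal G$ we have $\mathbb E_Pe^{2|g|}\le C$, by Lemma 2(a). Since $0\le e^{-t}-\ell(t)\le\lambda e^{-2t}$, it follows that $|\mathbb E_P\ell(x_ig)-\mathcal L(g)|\le C\lambda$.

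Each $g\in\mathcal G$ is a combination of at most $m^r$ monomials, with coefficients of $\ell_1$ norm at most $C/\lambda$. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-\zeta/(2m)$,
$$\sup_{g\in\mathcal G}\Big|\frac1n\sum_l\ell\big(x^{[l]}_ig(x^{[l]})\big)-\mathbb E_P\ell(x_ig)\Big|\le C\lambda^{-2}\sqrt{\frac{\log(m/\zeta)}n}.$$
Take $n\ge C\lambda^{-6}\log(m/\zeta)$, which has the form stated in the theorem. The right side is then at most $\lambda$. By Hoeffding's inequality, also $\|\hat\mu-\mu\|_\infty\le\lambda/R$ with probability at least $1-\zeta/2$.

We work on the intersection of these events over all $i$. The feasible set (12) is then contained in $\mathcal G$. For large $R$ it contains $\bar g$, by Theorem 2(a). Hence
$$\mathcal L(\hat g)-\mathcal L(\bar g)+\sum_{k\ge1}\lambda_k\big(\|\hat g^{(k)}\|_1-\|\bar g^{(k)}\|_1\big)\le C\lambda. \tag{13}$$

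*Comparison with the surrogate.* Let $p=\hat g-\bar g$ and $\|p\|=\|p\|_{L^2(Q)}$. Since $\cosh''\ge1$, (8) gives
$$\mathcal L(\hat g)-\mathcal L(\bar g)\ge c\|p\|^2-Z^{-1}\mathbb E_Q[p\sinh W].$$
By (9), the constant and linear parts of $p$ contribute $\lambda\sigma\cdot p^{(1)}$ to $Z^{-1}\mathbb E_Q[p\sinh W]$. This is at most the term $k=1$ of the sum in (13).

By Theorem 2(b), the part of degree $k\ge2$ contributes at most $C\lambda^\rho\|p^{(k)}\|_1\le\frac12\lambda_k\|p^{(k)}\|_1$. For such $k$, the vector $\bar g^{(k)}=f^{(k)}$ has at most $d$ nonzero entries, so
$$\|\hat g^{(k)}\|_1-\|\bar g^{(k)}\|_1\ge\|p^{(k)}\|_1-2d\|p^{(k)}\|_\infty.$$
Put $A=\sum_{k\ge2}\lambda_k\|p^{(k)}\|_1$. Then (13) implies
$$c\|p\|^2+\tfrac12A\le C\lambda+2d\sum_{k\ge2}\lambda_k\|p^{(k)}\|_\infty\le C\lambda+Cd\lambda_{r-1}\|p\|+\frac{Cd}NA.$$
The last step uses Lemma 2(d) for $Q$, together with $\lambda_k\le\lambda_l/N$ for $2\le k<l$. For large $C_0$ we have $Cd/N\le\frac14$. Since $d\le N$ and $\lambda\le\lambda^{2\rho}$, we conclude that $\|p\|^2+A\le CN^{2r}\lambda^{2\rho}$.

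*The coefficients.* As $\lambda_k\ge\lambda^\rho$ for $k\ge2$,
$$\|p\|+\sum_{k\ge2}\|p^{(k)}\|_1\le CN^{2r}\lambda^\rho=C/N.$$
Lemma 2(d) then gives $\|p^{(1)}\|_\infty\le C/N$. For $|e|\ge3$ we have $\hat\theta_e-\theta_e=p_{e\setminus i}$. For a separated pair, Theorem 2(c) gives
$$|\hat J_{ij}-J_{ij}|\le C/N+C(sN^{-2r-1})^{1/4}\le C/N.$$
Both errors are at most $\varepsilon$ when $C_0$ is large. ∎

### 8.2 Proof of Lemma 1

Expectations are under $\nu_y$, and norms of functions are supremum norms. Put $[\varphi]_2=\sum_{b\ne c}\|\partial_b\partial_c\varphi\|$. For $a\ne b$, let $C_{ab}=\sum_{e\ni a,b}|\theta_e|$. This symmetric matrix has row sums at most $\beta$. Since $|\tanh'|,|\tanh''|\le1$,
$$\|\partial_bt_a\|\le C_{ab},\qquad\|\partial_b\partial_ct_a\|\le\|\partial_a\partial_b\partial_cH\|+C_{ab}C_{ac},$$
and so $[t_a]_2\le r$.

Let $A_a$ be the uniform average over $x_a$. The conditional expectation given $x_{\setminus a}$ is $E_a=A_a+t_a\partial_a$. We use the product rule $\partial_b(\varphi\psi)=A_b\varphi\,\partial_b\psi+\partial_b\varphi\,A_b\psi$, and the fact that $A_a+t\,\partial_a$ is an averaging operator whenever $|t|\le1$. For distinct $a,b,c$ they give
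$$\|\partial_bE_a\varphi\|\le\|\partial_b\varphi\|+C_{ab}\|\partial_a\varphi\|,$$
$$\|\partial_b\partial_cE_a\varphi\|\le\|\partial_b\partial_c\varphi\|+C_{ab}\|\partial_a\partial_c\varphi\|+C_{ac}\|\partial_a\partial_b\varphi\|+\|\partial_b\partial_ct_a\|\,\|\partial_a\varphi\|.$$
Also $\partial_aE_a=0$. Hence the Gibbs sampler $\bar E=m^{-1}\sum_aE_a$ satisfies
$$[\bar E\varphi]\le\Big(1-\frac{1-\beta}m\Big)[\varphi],\qquad[\bar E\varphi]_2\le\Big(1-\frac{2(1-\beta)}m\Big)[\varphi]_2+\frac rm[\varphi].$$

Let $G=m^{-1}\sum_{k\ge0}(\bar E^k\varphi-\mathbb E\varphi)$. Then $[G]\le[\varphi]/(1-\beta)$, $[G]_2\le C([\varphi]+[\varphi]_2)$, and
$$\varphi-\mathbb E\varphi=\sum_b(G-E_bG)=\sum_b(x_b-t_b)\,\partial_bG.$$
For every $\psi$, and every $u$ that does not depend on $x_b$, conditioning on $x_{\setminus b}$ gives
$$\mathbb E[(x_b-t_b)u\psi]=\mathbb E[(1-t_b^2)\,u\,\partial_b\psi]. \tag{14}$$
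Consequently $\mathrm{Cov}(\varphi,\psi)=\sum_b\mathbb E[G_b\,\partial_b\psi]$, where $G_b=(1-t_b^2)\partial_bG$.

(a) Take $\psi=x_b$ and sum over $b$.

(b) Take $\varphi=x_a$ and $\psi=(x_b-\mathbb Ex_b)(x_c-\mathbb Ex_c)$ with $b\ne c$. Then $\Phi_{abc}=\mathrm{Cov}(G_b,x_c)+\mathrm{Cov}(G_c,x_b)$. By (a),
$$\sum_{b\ne c}|\Phi_{abc}|\le C\sum_b[G_b]\le C\big([G]_2+2\beta[G]\big)\le C.$$
The remaining terms $\Phi_{abb}=-2\,\mathbb E[x_b]\,\Phi_{ab}$ are summable by (a).

(c) Let $S=\sum_av_a(x_a-t_a)$, which has mean zero. By (14), $\mathrm{Cov}(S,v\cdot x)=\sum_av_a^2\,\mathbb E(1-t_a^2)$ and
$$\mathbb ES^2\le\|v\|_2^2+\sum_{a\ne b}C_{ab}|v_av_b|\le2\|v\|_2^2.$$
Apply Cauchy–Schwarz. ∎

### 8.3 Proof of Lemma 2

(a) The Poincaré inequality gives $J\Sigma J\preceq\Gamma\preceq\kappa^{-1}I$. So $\Sigma\preceq\kappa^{-3}I$ for every external field. This bounds the Hessian of the log moment generating function everywhere.

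(b) We have $|f_a-z_a-(J(x-\mu))_a|\le1$, and the rows of $J$ have $\ell_2$ norm at most $1$. By (a), $\mathbb Ee^{k|f_a-z_a|}\le C_k$. Since $|\mathbb E\tanh f_a|=|\mu_a|\le1-2\delta$, this forces $|z_a|\le C$.

(c) The variable $y_a$ has mean $z_a$ and variance at most $\kappa^{-1}$, and $|\partial_aH|\le1$. So $\mathbb E(1-t_a^2)\ge c$ under the joint law of $(x,y)$. Averaging Lemma 1(c) over $y$ gives
$$c\|v\|_2\le\big(\mathbb E\,\mathrm{Var}(v\cdot x\mid y)\big)^{1/2}\le\mathrm{Var}(v\cdot x)^{1/2}.$$

(d) Removing the terms of degree above $k$ changes $p$ pointwise by at most $\sum_{l>k}\|p^{(l)}\|_1$. We may thus assume $p$ has degree $k$. Let $|e|=k$, and let $x^{\oplus I}$ be $x$ with the coordinates in $I$ flipped. For every $x$, the coefficient $p_e$ is an average of the numbers $\pm p(x^{\oplus I})$ over $I\subseteq e$. Hence
$$|p_e|\le\max_{I\subseteq e}\mathbb E\Big[|p(x)|\,\frac{P(x^{\oplus I})}{P(x)}\Big].$$
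The ratio is at most $\exp(C+2\sum_{a\in I}|f_a(x)|)$. Apply Cauchy–Schwarz and (b). ∎

### 8.4 Simulating Hidden Spins

In the rest of the paper all constants are absolute, and auxiliary symbols are defined afresh. Distances between distributions are in total variation.

**Lemma 4.** *Let $F(x,\sigma)$ be a multilinear polynomial of degree at most two in $m_0$ visible spins $x$ and $L$ hidden spins $\sigma$. Suppose its coefficients have $\ell_1$ norm at most $D\ge1$, and its $x$–$x$ couplings have spectral width at most $1$. Let $P_F$ be the $x$-marginal of the law proportional to $e^F$.*

*If $m\ge m_0+(2nLD/\eta)^C$, there is a random pairwise model $\tilde P$ on $m$ observed spins such that:*

- *$\omega(\tilde P)\le1+\eta$, and the $x$–$x$ couplings are those of $F$.*
- *The $x$-marginal of $\tilde P$ is within $0.01$ of $P_F$, and all other local fields are at most $3$ in absolute value.*
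- *If $\tilde P$ is drawn once and sampled $n$ times, the law of the data is within $0.05$ of $(P_F\otimes\mathrm{Uniform})^{\otimes n}$.*

*Proof.* Put $t_*=\sqrt{\eta/n}$ and $b=t_*/\tanh t_*\le1+\eta/3$. Replace each $\sigma_l$ by a cloud of $k$ spins with sum $S_l$, and put $\hat\sigma_l=S_l/(k\tanh t_*)$. Consider the pairwise model
$$P_1\propto\exp\Big(\frac b{2k}\sum_lS_l^2+F(x,\hat\sigma)\Big).$$
After adjusting the diagonal, the $x$–$x$ couplings and the cloud blocks $(b/k)\mathbf 1\mathbf 1^\top$ have spectrum in $[0,b]$. The remaining couplings have operator norm at most $4D/(\sqrt k\,t_*^2)$. If $k$ is a sufficiently large power of $2nLD/\eta$, then $\omega(P_1)\le1+\eta$ and the local fields in the clouds are at most $3$.

*Each cloud behaves as one spin.* Let $P_0$ be the law in which $x$ is uniform and $t_1,\dots,t_L$ are independent with density proportional to $e^{-k\phi(t)}$, where
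$$\phi(t)=\frac{t^2}{2b}-\log\cosh t.$$
Given $t_l$, let the spins of cloud $l$ be independent with mean $\tanh t_l$. By the Gaussian integral, reweighting $P_0$ by $e^{F(x,\hat\sigma)}$ gives an extension of $P_1$ to include $t$. Let $P_2$ be $P_0$ reweighted by $e^{F(x,\operatorname{sign}t)}$. Its $x$-marginal is exactly $P_F$.

We have $\phi'(t)=t\,(\tanh t_*/t_*-\tanh t/t)$. The function $\tanh t/t$ decreases on $(0,\infty)$ and has derivative at most $-ct$ on $(0,2]$. It follows that
$$\phi(t)-\phi(t_*)\ge c\,t_*^2(|t|-t_*)^2\quad\text{for all }t.$$
Also $\phi''\le1$, so the normalizer is at least $ck^{-1/2}e^{-k\phi(t_*)}$.

For $\epsilon\in(0,1)$, let $\mathcal A$ be the event that $\big||t_l|-t_*\big|\le\epsilon t_*$ and $|\hat\sigma_l-\operatorname{sign}t_l|\le3\epsilon$ for all $l$. The bounds on $\phi$ and Hoeffding's inequality give
$$P_0(\mathcal A^c)\le(CL/t_*)\exp(-ckt_*^4\epsilon^2).$$
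On $\mathcal A$ the two reweighting exponents differ by at most $CD\epsilon$. Everywhere, they are at most $4D/t_*^2$ in absolute value. Therefore
$$\mathrm{TV}(P_1,P_2)+P_2(\mathcal A^c)\le CD\epsilon+Ce^{8D/t_*^2}P_0(\mathcal A^c).$$
This is at most $0.01/n$ when $\epsilon=c/(nD)$ and $k$ is a sufficiently large power of $2nLD/\eta$.

*The clouds can be hidden.* Reserve a separate block of $K$ positions for each of the $Lk$ cloud spins, and place that spin uniformly at random in its block. Fill all unused positions with isolated uniform spins. This defines $\tilde P$.

Replace the $n$ samples of $P_1$ by samples of $P_2$, and condition on all their values of $x$ and $t$. At a total cost of $0.01$ we may assume that every $|t_l|\le2t_*$. The blocks are now independent. The $\chi^2$ divergence of a block of cloud $l$ from the uniform law is
$$\frac1K\Big(\prod_{j=1}^n\big(1+\tanh^2t_l^{[j]}\big)-1\Big)\le\frac{e^4}K.$$
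Take $K=CLk$. By additivity of the Kullback–Leibler divergence and Pinsker's inequality, all blocks together are within $0.01$ of uniform. The number of positions used is $m_0+LkK$. ∎

On $\mathcal A$, the local fields of the visible spins are within $CD\epsilon$ of those of $F(x,\operatorname{sign}t)$. Together with the constructions below, this justifies the remark after Theorem 4.

### 8.5 Proof of Theorem 4

In each part we give a mixture of null models and one alternative whose $n$-sample laws are less than $1/3$ apart. No test can then have both error probabilities at most $1/3$.

(a) Take $F=a\sigma(1+x_1+x_2+x_3)$ for a small constant $a>0$. Then $P_F\propto\cosh\big(a(1+x_1+x_2+x_3)\big)$. This is a model of the form (1) with
$$\theta_{\{1,2,3\}}=\tfrac18(\log\cosh4a-4\log\cosh2a)=-2a^4+O(a^6)\ne0.$$
For small $a$ it is nearly uniform and has $\omega\le1/2$. The alternative is $P_F\otimes\mathrm{Uniform}$. If $n\le c\eta m^c$, Lemma 4 supplies the null models, which are balanced and have no higher-order terms.

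(b) Let $u=\lceil C\log2n\rceil$ and $M=100n^2$. If $n\le ce^{cs}$, then $2(u+1)\le s$. Take visible spins $x_0,\dots,x_u$ in $T_1$ and $x'_0,\dots,x'_u$ in $T_2$. Put $a=1/8$, and define $\vartheta>0$ by $\tanh^2\vartheta=\tanh a$.

Draw independent uniform codewords $\xi^1,\dots,\xi^M\in\{\pm1\}^{u+1}$. Introduce hidden labels $l,l'\in[M]$ with joint weight
$$\exp\Big(\vartheta\,\xi^l\cdot x+\vartheta\,\xi^{l'}\cdot x'+a\sum_{j=1}^ux_jx'_j\Big). \tag{15}$$
There is no edge between $x_0$ and $x'_0$.

Sum out a pair $(x_j,x'_j)$ with $j\ge1$. This gives $2e^a\cosh2\vartheta+2e^{-a}$ if $\xi^l_j=\xi^{l'}_j$, and the strictly smaller constant $2e^{-a}\cosh2\vartheta+2e^a$ otherwise. Except with probability $M^2e^{-u/8}$, any two codewords differ in at least $u/4$ of these positions. In that case $l\ne l'$ has probability at most $Me^{-cu}$. Given $l=l'$, the label is uniform.

Up to a total error of $0.02$, each of the $n$ samples therefore has $l=l'$ and uses its own independent codeword. Note that
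$$\cosh\big(\vartheta(x_j+x'_j)\big)\propto1+x_jx'_j\tanh^2\vartheta\propto e^{ax_jx'_j}.$$
Averaging over the codewords thus gives independent samples from
$$P'\propto\exp\Big(ax_0x'_0+2a\sum_{j=1}^ux_jx'_j\Big).$$
Padded with uniform spins, $P'$ is the alternative. It has $\omega\le1/2$ and contains the edge $x_0x'_0$.

It remains to make (15) a fully observed pairwise model. Encode the first label by indicators $\chi_l=(1+\sigma_l)/2$, and replace its term by
$$\vartheta\sum_l\chi_l\,\xi^l\cdot x-D_0\Big(\sum_l\chi_l-1\Big)^2.$$
Do the same for the second label. With $D_0=CMu$, exactly one indicator is active on each side, except with probability $0.01/n$. The resulting $F$ has $L,D\le(2n)^C$, so Lemma 4 applies for every codebook when $n\le c\eta m^c$.

Put the blocks of the first label in $T_1$ and those of the second in $T_2$. The only crossing edges are then $x_jx'_j$ for $j\ge1$. The visible local fields in (15) are at most $\vartheta+a<1/2$, so all these models are balanced. Their mixture is within $0.1$ of the alternative.

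(c) Let $M=m-2$ and $a=1/8$. Draw independent uniform signs $\xi_3,\dots,\xi_m$. Set $J_{1j}=J_{2j}=a\xi_j/\sqrt M$ for $j\ge3$, and let all other couplings and fields vanish. Then $J_{12}=0$ and $\omega\le2\sqrt2\,a<1/2$.

The marginal of $(x_1,x_2)$ is proportional to $e^{a'x_1x_2}$, where
$$a'=\frac M2\log\cosh\frac{2a}{\sqrt M}\in[a^2/2,a^2].$$
The alternative has this single edge and uniform spins elsewhere.

Condition on the $n$ values of $(x_1,x_2)$. Under the null mixture the other columns of the data are independent. Given $\xi_j$, column $j$ has independent entries with means $\xi_j\tau_1,\dots,\xi_j\tau_n$, where $\tau_l^2\le4a^2/M$. For $n\le M$, its $\chi^2$ divergence from the uniform law is at most
$$\cosh\Big(\sum_l\tau_l^2\Big)-1\le Cn^2/M^2.$$
The total Kullback–Leibler divergence is at most $Cn^2/M$, which is small when $n\le c\sqrt m$.

Taking $\alpha$ and $\delta$ to be the smallest of the constants in the three parts completes the proof. ∎
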